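\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ts}{\theta^\star_K}
\newcommand{\dC}{d_{\mathrm{C}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the Berry-Esseen theorem for\\ Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

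\begin{document}
\maketitle

\begin{abstract}
Bonnerjee, Karmakar and Wu proved a Berry-Esseen bound of order $n^{1/2-\beta}\sqrt K$ for averaged local SGD with $K$ clients, $n$ iterations and step sizes of order $t^{-\beta}$. We derive this bound from the classical Berry-Esseen theorem for independent sums by conditioning on two blocks of the data. The proof needs no randomized concentration inequality, no leave-one-out estimates and no moment of the iterates beyond the second. Three moments of the gradient noise at the optimum suffice. The same estimates sharpen their bound for the limiting covariance and their two time-uniform Gaussian approximations.
\end{abstract}

\section{Introduction}

In decentralized federated learning, $K$ clients minimize a weighted sum of their risks without pooling their data. A standard method is local SGD \cite{stich,koloskova}: each client takes stochastic gradient steps on its own data and periodically averages its parameter with those of its neighbors. Central limit theorems for the averaged iterates were proved in \cite{li} for fixed $K$ and in \cite{guchen} for growing $K$. The main theorem of Bonnerjee, Karmakar and Wu \cite[Theorem 2.1]{bkw} supplies a rate, uniformly over convex sets.

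The normalized average is a sum of independent vectors plus a small remainder. The difficulty is that the two are dependent, and a dependent remainder of mean size $\delta$ can shift a probability by as much as $\sqrt\delta$. To avoid this loss, \cite{bkw} applies the inequality of Shao and Zhang \cite{shaozhang} for nonlinear statistics. That inequality asks how the remainder reacts when the data at time $i$ are resampled, for each of the $n$ values of $i$. The answer takes five propositions on perturbed trajectories and fourth moments \cite[Propositions 4--8]{bkw}, on top of two second-moment estimates imported from \cite{guchen}. We show that the second-moment estimates, together with the fact that the algorithm forgets its past, are enough.

\subsection{Main Contributions}

\noindent$\mathbf{(1)}$ We give a short proof of the following result of \cite{bkw}.

\begin{theorem}[Theorem \ref{thm:be}, Informal]
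With $K$ clients and step sizes $\eta_t\asymp t^{-\beta}$, the average of the first $n$ local SGD iterates is within $O(n^{1/2-\beta}\sqrt K)$ of a Gaussian vector in convex distance.
\end{theorem}

Cut the time axis into thirds. The remainder accumulated during the first two thirds is independent of the data in the last third. The remainder accumulated during the last third is independent of the data in the first third, up to an exponentially small error. Each piece is thus independent of a nearly Gaussian part of the linear term. After conditioning, it costs only its first absolute moment. All the estimates on the algorithm that this argument needs are proved below.

\medskip
\noindent$\mathbf{(2)}$ For the Gaussian law with the limiting covariance, Theorem \ref{thm:cov} gives the rate $n^{1/2-\beta}\sqrt K+n^{\beta-1}$. In \cite[Theorem 2.3]{bkw} the second term carries a further factor $\sqrt K$.

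\medskip
\noindent$\mathbf{(3)}$ The same remainder bound, combined with a strong approximation for i.i.d.\ vectors, gives both time-uniform approximations of \cite{bkw} at a common rate with no logarithm (Theorem \ref{thm:kmt}). The proof of $(1)$ does not use $(2)$ or $(3)$.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a square matrix, and $|\cdot|_F$ is the Frobenius norm. Arrays $\bT=(\theta^1,\dots,\theta^K)\in\R^{d\times K}$ carry the inner product $\langle\bT,\bT'\rangle_K=K^{-1}\sum_k\langle\theta^k,\theta'^k\rangle$, with norm $|\cdot|_K$. For random elements, $\|X\|=(\E|X|^2)^{1/2}$ and $\|\bT\|_K=(\E|\bT|_K^2)^{1/2}$. With $J=K^{-1}\bo\bo^\top$ and any $K\times K$ matrix $M$,
\begin{equation}\label{eq:norms}
|\bT M|_K\le|\bT|_K|M|,\qquad |\bT|_K^2=|K^{-1}\bT\bo|^2+|\bT(I-J)|_K^2 .
\end{equation}
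The constants $c,C>0$, and those hidden in $\lesssim$, depend only on $d$, the parameters $\beta,\eta_0,k_0,\tau,b_1,b_2$ introduced below, and the constants in the assumptions. They never depend on $n$, $t$ or $K$.

\subsection{Related Literature}

The linearization of averaged SGD is due to Polyak and Juditsky \cite{pj}. The rate $n^{1/2-\beta}$ for a single client was obtained in \cite{shaozhang}, through a multivariate version of the randomized concentration inequality of \cite{chenshao}. The same inequality drives \cite{sheshukova} and \cite{bkw}, and bounds of this type are refined in \cite{cai}. A scalar example in \cite{belomestny} shows that the exponent of $n$ cannot be improved in general. Linear recursions admit faster rates: \cite{butyrin} reaches $n^{-1/2}$ by conditioning on an initial segment, expanding to high order and applying a Stein coupling bound. Federated linear recursions are treated in \cite{levin}.

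The devices we combine have precedents. Making a remainder independent of a block of observations is classical for $U$-statistics \cite{callaert}. The closest argument to our Proposition \ref{prop:cond} that we know is in \cite{degenerate}, where a remainder is split into finitely many pieces, each omitting one block, and a union bound is followed by conditioning. For weakly dependent data, \cite{jirak,studentized} also work with a fixed number of long blocks; \cite{jirak} controls the resulting error by a randomized concentration inequality. Forgetting under common noise is the moment contraction of \cite{wushao}. The second-moment bounds for local SGD are of a standard kind \cite{stich,koloskova,guchen}. Our contribution is the observation that, for averaged SGD, forgetting and block conditioning together replace the randomized concentration inequality and all the perturbation estimates that it requires.

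\section{Berry-Esseen theory for local SGD}

\subsection{Preliminaries}

The model is that of \cite{bkw}. Client $k\in[K]$ has a loss $f_k$ and observes $\xi_t^k\sim\mathcal P_k$ at time $t$. All observations are independent, and $\Xi_t=(\xi_t^1,\dots,\xi_t^K)$. The weights satisfy $\sum_kw_k=1$ and $0<b_1\le Kw_k\le b_2$. Put
\[
F_k(\theta)=\E f_k(\theta,\xi_1^k),\qquad F=\sum_{k=1}^Kw_kF_k,\qquad g_k(\theta,\xi)=\nabla F_k(\theta)-\nabla f_k(\theta,\xi).
\]
Let $\ts\in\R^d$ minimize $F$, and define
\[
A=\nabla^2F(\ts),\qquad \cN_t=\sum_{k=1}^Kw_kg_k(\ts,\xi_t^k),\qquad S=K\Var(\cN_1).
\]

\subsubsection{Communication}

Fix a synchronization period $\tau\in\mathbb N$ and a $K\times K$ connection matrix $\bC$. Set $C_t=\bC$ if $\tau$ divides $t$, and $C_t=I$ otherwise. From a deterministic $\bT_0$, local SGD computes $\bT_t=(\theta_t^1,\dots,\theta_t^K)$ by
\begin{equation}\label{eq:sgd}
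\bT_t=\big(\bT_{t-1}-\eta_t\bG_t(\bT_{t-1})\big)C_t,\qquad
\bG_t(\bT)=\big(Kw_k\nabla f_k(\theta^k,\xi_t^k)\big)_{k\in[K]} .
\end{equation}
Throughout, $\eta_t=\eta_0(t+k_0)^{-\beta}$ for $t\ge1$, where $\eta_0,k_0>0$ and $\beta\in(1/2,1)$. The averages over clients and over time are
\[
Y_t=K^{-1}\bT_t\bo,\qquad \bar Y_n=n^{-1}\sum_{t=1}^nY_t .
\]

\begin{assumption}\label{ass:sync}
The matrix $\bC$ is symmetric, $\bC\bo=\bo$, and $|\bC-J|\le\rho$ for some $\rho\in(0,1)$.
\end{assumption}

The conditions on the losses, Assumptions \ref{ass:sc}--\ref{ass:reg}, are stated in Appendix \ref{se:ass}. Section \ref{se:compare} matches all our hypotheses with those of \cite{bkw}, including the ones that appear in its proof but not in its theorem statement.

\subsection{The Berry-Esseen theorem for the averaged iterates}

Let $\dC(X,X')=\sup_B|\IP(X\in B)-\IP(X'\in B)|$, the supremum being over convex Borel sets $B\subseteq\R^d$. This distance is unchanged when the same invertible affine map is applied to both arguments. Define
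\[
\mathcal A_s^t=\prod_{j=s+1}^t(I-\eta_jA),\qquad Q_s=\eta_s\sum_{t=s}^n\mathcal A_s^t,\qquad
\Sigma_n=\frac1n\sum_{s=1}^n\Var(Q_s\cN_s),
\]
where $\mathcal A_s^s=I$. The following theorem is proved in Appendix \ref{se:proof}.

\begin{theorem}\label{thm:be}
Under Assumptions \ref{ass:sync} and \ref{ass:sc}--\ref{ass:reg} with $p=3$, for all $n,K\ge1$,
\[
\dC\big(\sqrt n(\bar Y_n-\ts),\,N(0,\Sigma_n)\big)\lesssim n^{1/2-\beta}\sqrt K .
\]
\end{theorem}

\begin{remark}
Theorem 2.1 of \cite{bkw} assumes $p=4$ and bounds the same distance by a multiple of
\[
(nK)^{-1/2}+n^{1/2-\beta}\sqrt K+n^{-\beta/2}K^{-1/2}.
\]
It follows from Theorem \ref{thm:be}. The two rates are the same, because the middle term dominates.
\end{remark}

\subsubsection{Replacing \texorpdfstring{$\Sigma_n$}{Sigma n} by its limit}

Let $\Sigma=A^{-1}SA^{-1}$. The next result is proved in Appendix \ref{se:proofcov}.

\begin{theorem}\label{thm:cov}
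Under the assumptions of Theorem \ref{thm:be}, $|K\Sigma_n-\Sigma|_F\lesssim n^{\beta-1}$ and
\[
\dC\big(\sqrt n(\bar Y_n-\ts),\,N(0,K^{-1}\Sigma)\big)\lesssim n^{1/2-\beta}\sqrt K+n^{\beta-1}.
\]
\end{theorem}

\begin{remark}[Number of clients]
If $K\asymp n^a$ with $0\le a<1$, the choice $\beta=(3+a)/4$ gives the rate $n^{-(1-a)/4}$. So, when the assumptions hold uniformly in $K$, the approximation remains valid past the threshold $K\asymp\sqrt n$ discussed in \cite[Remark 2.2]{bkw}.
\end{remark}

\section{A time-uniform Gaussian coupling}\label{se:kmt}

The remainder bound behind Theorem \ref{thm:be} holds along the whole trajectory. In Appendix \ref{se:proofkmt} we use it to prove the following.

\begin{theorem}\label{thm:kmt}
Let Assumptions \ref{ass:sync} and \ref{ass:sc}--\ref{ass:reg} hold with some $p\ge2$. On a suitable probability space there are i.i.d.\ vectors $Z_t\sim N(0,S)$ such that the process
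\[
Y_t^G=(I-\eta_tA)Y_{t-1}^G+\eta_tK^{-1/2}Z_t,\qquad Y_0^G=0,
\]
satisfies
\begin{equation}\label{eq:kmt}
\E\max_{t\le n}\Big|\sum_{s=1}^t(Y_s-\ts-Y_s^G)\Big|\lesssim n^{1-\beta}+n^{1/p}K^{-1/2}.
\end{equation}
One can also arrange that $K^{-1/2}Z_t=\sum_kw_kZ_t^k$, where the vectors $Z_t^k\sim N(0,\Var g_k(\ts,\xi_1^k))$ are independent over $t$ and $k$. For this theorem, the lower bound on $S$ in Assumption \ref{ass:reg} is needed only for its nonzero eigenvalues.
\end{theorem}

\begin{remark}
The bound \eqref{eq:kmt} implies \cite[Theorem 3.1]{bkw}, whose second term is $o_{\IP}(n^{1/p}K^{-1/2}\log n)$. The client-level process of \cite[Theorem 3.2]{bkw} starts at zero and obeys
\[
\bT_t^G=\big((I-\eta_tA)\bT_{t-1}^G+\eta_t(Kw_kZ_t^k)_{k\in[K]}\big)C_t .
\]
Since $C_t\bo=\bo$, its client average is exactly $Y_t^G$. As $n^{1/p}K^{-1/2}\le(n/K)^{1/4+1/(2p)}$, that theorem follows as well.
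\end{remark}

\section{Conclusion}

The Berry-Esseen bound for averaged local SGD rests on two facts: the remainder is small in mean, and the memory of the algorithm, of order $n^\beta$, is much shorter than the averaging window. The second fact has no analogue for the last iterate, and we do not reprove the companion result \cite[Theorem 2.2]{bkw} for $Y_n$. As in \cite{bkw}, the dependence on the dimension is not tracked.

\appendix

\section{Technical assumptions and classical tools}\label{se:ass}

\subsection{Technical Assumptions}

The following hold for all $k\in[K]$ and $\theta,\theta'\in\R^d$, with positive constants $\mu,L,\sigma,L_Q,\lambda,H$.

\begin{assumption}[Strong convexity]\label{ass:sc}
$\langle\nabla F_k(\theta)-\nabla F_k(\theta'),\theta-\theta'\rangle\ge\mu|\theta-\theta'|^2$.
\end{assumption}

\begin{assumption}[Mean-square Lipschitz gradients]\label{ass:lip}
$\E|\nabla f_k(\theta,\xi_1^k)-\nabla f_k(\theta',\xi_1^k)|^2\le L|\theta-\theta'|^2$.
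\end{assumption}

\begin{assumption}[Gradient noise]\label{ass:noise}
$\E g_k(\theta,\xi_1^k)=0$ and $\E|g_k(\ts,\xi_1^k)|^p\le\sigma^p$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:reg}\leavevmode
\begin{itemize}
\item[(i)] $|\nabla F(\theta)-A(\theta-\ts)|\le L_Q|\theta-\ts|^2$.
\item[(ii)] $S\succeq\lambda I$.
\item[(iii)] $K^{-1}\sum_k\big(|\theta_0^k-\ts|^2+|\nabla F_k(\ts)|^2\big)\le H$.
\end{itemize}
\end{assumption}

By Jensen's inequality each $\nabla F_k$ is $\sqrt L$-Lipschitz, so $\mu I\preceq A\preceq\sqrt L\,I$.

\subsection{Comparison with the original hypotheses}\label{se:compare}

Assumptions \ref{ass:sc}--\ref{ass:noise} are the three technical assumptions of \cite{bkw}, with the moment condition imposed only at $\ts$. The other conditions are also used there, at the following places.
\begin{itemize}
\item Condition \ref{ass:reg}(i) is the weighted average of the Taylor bound displayed after those three assumptions. It is what controls the term $D_2$ in \cite{bkw}.
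\item Condition \ref{ass:reg}(ii) enters through the estimate $|\Sigma_n^{-1/2}|\lesssim\sqrt K$, used throughout that proof. It cannot simply be dropped. If $K=d=1$, $f_1(\theta,\xi)=\theta^2/2$, $\theta_0=1$ and $\eta_1<1$, then $\Sigma_n=0$ and $\bar Y_n>0$, so the distance equals $1$.
\item Condition \ref{ass:reg}(iii) only names a constant when $K$ is fixed. Its counterparts in \cite{bkw} are the bound $|Y_0-\ts|\lesssim1$, used for $D_1$, and the bound $\E|\bG_s|_F^4\lesssim K^2$ in the proof of Proposition 6, where the initial disagreement is also omitted.
\item In \cite{bkw}, $\rho$ is introduced as the second largest eigenvalue of $\bC$ and is used through $|\bC^r-J|\le\rho^r$ (proof of Proposition 5). Assumption \ref{ass:sync} states this form. It holds with some $\rho<1$ for every connection matrix admitted there, since those are symmetric, stochastic and irreducible with positive diagonal.
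\end{itemize}

\subsection{Classical tools}

The proof of Theorem \ref{thm:be} quotes three classical facts. Let $X_1,X_2,\dots$ be finitely many independent centered vectors in $\R^d$. If $\Gamma=\sum_i\Var X_i$ is invertible, the multivariate Berry-Esseen theorem \cite{bentkus} states that
\begin{equation}\label{eq:BE}
\dC\Big(\sum_iX_i,\,N(0,\Gamma)\Big)\le C_d\sum_i\E|\Gamma^{-1/2}X_i|^3 .
\end{equation}
If $Z\sim N(0,I)$, $B$ is convex and $r\ge0$, then (\cite{ball}; see also \cite[Proposition 2.5]{chenfang})
\begin{equation}\label{eq:shell}
\IP\big(\dist(Z,\partial B)\le r\big)\le C_d\,r .
\end{equation}
Rosenthal's inequality \cite[Lemma 1]{gz} states that $\E|\sum_iX_i|^p\le C_p\{\sum_i\E|X_i|^p+(\sum_i\E|X_i|^2)^{p/2}\}$ for $p\ge2$. Since $w_k\le b_2/K$, it gives
\begin{equation}\label{eq:ros}
\E|\sqrt K\cN_t|^p\lesssim1,\qquad\text{and in particular}\qquad |S|\lesssim1 .
\end{equation}

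\section{Proof of Theorem \ref{thm:be}}\label{se:proof}

From now on we translate the parameter so that $\ts=0$. The plan is as follows.
\begin{itemize}
\item Section \ref{se:lin} isolates the linear term and bounds the remainder in mean.
\item Section \ref{se:cond} shows when a bound in mean is enough.
\item Sections \ref{se:block} and \ref{se:final} verify the required independence and conclude.
\end{itemize}
Two elementary estimates, on the iterates (Proposition \ref{prop:mom}) and on the matrices $Q_t$ (Proposition \ref{prop:Q}), are proved in Appendix \ref{se:aux}.

\subsection{Linearization}\label{se:lin}

Multiply \eqref{eq:sgd} by $K^{-1}\bo$. Since $C_t\bo=\bo$ and $\cN_t=-K^{-1}\bG_t(0)\bo$, we get
\begin{equation}\label{eq:lin}
Y_t=(I-\eta_tA)Y_{t-1}+\eta_t(\cN_t+r_t),\qquad
r_t=AY_{t-1}-K^{-1}\big(\bG_t(\bT_{t-1})-\bG_t(0)\big)\bo .
\end{equation}
Solving this recursion and summing over $t$ gives
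\begin{equation}\label{eq:sum}
n\bar Y_n=v+\sum_{t=1}^nQ_t\cN_t+\sum_{t=1}^nQ_tr_t,\qquad v=\eta_1^{-1}Q_1(I-\eta_1A)Y_0 .
\end{equation}
Proposition \ref{prop:Q} gives $|Q_t|\lesssim1$, and hence $|v|\lesssim1$.

The conditional mean of $r_t$ given $\Xi_1,\dots,\Xi_{t-1}$ is $\bar r_t=AY_{t-1}-\sum_kw_k\nabla F_k(\theta_{t-1}^k)$. Add and subtract $\nabla F(Y_{t-1})$ in this expression. Assumptions \ref{ass:lip} and \ref{ass:reg}(i) and Proposition \ref{prop:mom}(i) give
\[
\E|\bar r_t|\le L_Q\|Y_{t-1}\|^2+b_2\sqrt L\,\|\bT_{t-1}(I-J)\|_K\lesssim\eta_t,
\qquad
\|r_t\|^2\lesssim\|\bT_{t-1}\|_K^2\lesssim\eta_t .
\]
The vectors $r_t-\bar r_t$ are martingale differences, and $\|r_t-\bar r_t\|\le\|r_t\|$. So for any deterministic matrices with $|M_t|\lesssim1$, Doob's inequality yields
\begin{equation}\label{eq:rem}
\E\max_{j\le n}\Big|\sum_{t=1}^jM_tr_t\Big|\lesssim\sum_{t=1}^n\eta_t+\Big(\sum_{t=1}^n\eta_t\Big)^{1/2}\lesssim n^{1-\beta}.
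\end{equation}

\subsection{A conditioning inequality}\label{se:cond}

\begin{proposition}\label{prop:cond}
Let $T,W$ be random vectors in $\R^d$ with $|T-W|\le\Delta_0+\Delta_1+\Delta_2$, where the $\Delta_j$ are nonnegative random variables. Let $\gamma,\kappa>0$. Suppose that for $j=1,2$ there is a random vector $U_j$, independent of the pair $(W-U_j,\Delta_j)$, such that $\dC(U_j,N(0,\Gamma_j))\le\gamma$ for some $\Gamma_j\succeq\kappa I$. Then
\[
\dC(T,W)\le4\gamma+C_{d,\kappa}\big(\E\Delta_1+\E\Delta_2+\sqrt{\E\Delta_0}\big).
\]
\end{proposition}

\begin{proof}
Let $B$ be a convex Borel set other than $\emptyset$ and $\R^d$. The shell $\{x:\dist(x,\partial B)\le r\}$ is the difference of the nested convex sets $\{x:\dist(x,B)\le r\}$ and $\{x:\dist(x,B^c)>r\}$. Comparing $U_j$ with its Gaussian on translates of these two sets, and using \eqref{eq:shell} after applying $\Gamma_j^{-1/2}$, we get
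\[
\IP\big(\dist(U_j+x,\partial B)\le r\big)\le2\gamma+C_d\kappa^{-1/2}r\qquad\text{for all }x\in\R^d,\ r\ge0 .
\]
Condition on $(W-U_j,\Delta_j)$. For every $\varepsilon>0$ it follows that
\begin{equation}\label{eq:random-shell}
\IP\big(\dist(W,\partial B)\le2\Delta_j+\varepsilon\big)\le2\gamma+C_d\kappa^{-1/2}(2\E\Delta_j+\varepsilon).
\end{equation}
If exactly one of $T$ and $W$ lies in $B$, the segment joining them meets $\partial B$, so $\dist(W,\partial B)\le\Delta_0+2\max(\Delta_1,\Delta_2)$. Then either $\Delta_0>\varepsilon$, or the event in \eqref{eq:random-shell} occurs for $j=1$ or $j=2$. Hence
\[
|\IP(T\in B)-\IP(W\in B)|\le\varepsilon^{-1}\E\Delta_0+4\gamma+2C_d\kappa^{-1/2}(\E\Delta_1+\E\Delta_2+\varepsilon).
\]
Take the infimum over $\varepsilon$.
\end{proof}

\subsection{Definition of the block coupling}\label{se:block}

We may assume that $n$ exceeds any given constant, since otherwise the claimed bound follows from $\dC\le1$. Let $m=\lfloor n/3\rfloor$ and $a=\sqrt{K/n}$. Run the algorithm a second time from $\bT_0$, with $\Xi_1,\dots,\Xi_m$ replaced by independent copies and the later data unchanged. Denote its iterates and remainders by $\bT_t'$ and $r_t'$. With all sums restricted to $t\in[n]$, put
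\[
T=\sqrt{nK}\,\bar Y_n,\qquad W=a\sum_tQ_t\cN_t,\qquad U_1=a\sum_{t>2m}Q_t\cN_t,\qquad U_2=a\sum_{t\le m}Q_t\cN_t,
\]
\[
\Delta_1=a\Big|v+\sum_{t\le2m}Q_tr_t\Big|,\qquad
\Delta_2=a\Big|\sum_{t>2m}Q_tr_t'\Big|,\qquad
\Delta_0=a\Big|\sum_{t>2m}Q_t(r_t-r_t')\Big| .
\]
By \eqref{eq:sum}, $|T-W|\le\Delta_0+\Delta_1+\Delta_2$. The pair $(W-U_1,\Delta_1)$ is a function of $\Xi_1,\dots,\Xi_{2m}$, so it is independent of $U_1$. The pair $(W-U_2,\Delta_2)$ is a function of the copies and of $\Xi_{m+1},\dots,\Xi_n$, so it is independent of $U_2$.

The two runs have the same law, so \eqref{eq:rem} applies to both. Taking each $M_t$ equal to $Q_t$ or $0$ gives
\begin{equation}\label{eq:D12}
\E\Delta_1+\E\Delta_2\lesssim an^{1-\beta}=n^{1/2-\beta}\sqrt K .
\end{equation}
For $t>2m$, Assumption \ref{ass:lip} and Proposition \ref{prop:mom}(ii) give
\[
\|r_t-r_t'\|\lesssim\|\bT_{t-1}-\bT_{t-1}'\|_K\lesssim\exp(-b_1\mu\,m\eta_{2m})\le\exp(-cn^{1-\beta}).
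\]
Therefore
\begin{equation}\label{eq:D0}
\E\Delta_0\lesssim\sqrt{nK}\exp(-cn^{1-\beta})\lesssim K/n .
\end{equation}

\subsection{Final Berry-Esseen bound}\label{se:final}

Each of $W,U_1,U_2$ is a sum $a\sum_{t\in\cI}Q_t\cN_t$ of independent centered vectors, over a set $\cI\subseteq[n]$ with $\#\cI\ge m$. Its covariance is $\Gamma_\cI=n^{-1}\sum_{t\in\cI}Q_tSQ_t$. By Proposition \ref{prop:Q},
\begin{equation}\label{eq:cov}
\Big|\Gamma_\cI-\frac{\#\cI}{n}\Sigma\Big|\lesssim\frac1n\sum_{t=1}^n|Q_t-A^{-1}|\lesssim n^{\beta-1}.
\end{equation}
Since $\Sigma\succeq(\lambda/L)I$, we have $\Gamma_\cI\succeq\kappa I$ with $\kappa=\lambda/(4L)$ once $n$ exceeds a constant. By \eqref{eq:BE} and \eqref{eq:ros}, each of the three sums is then within $\gamma\lesssim n^{-1/2}$ of $N(0,\Gamma_\cI)$ in $\dC$. Finally, $\Gamma_{[n]}=K\Sigma_n$. Proposition \ref{prop:cond}, \eqref{eq:D12} and \eqref{eq:D0} give
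\[
\dC\big(T,N(0,K\Sigma_n)\big)\le\gamma+\dC(T,W)\lesssim n^{-1/2}+n^{1/2-\beta}\sqrt K+\sqrt{K/n}\lesssim n^{1/2-\beta}\sqrt K .
\]
Dividing both vectors by $\sqrt K$ proves the theorem.\qed

\section{Proof of Theorem \ref{thm:cov}}\label{se:proofcov}

The first claim is \eqref{eq:cov} with $\cI=[n]$, which holds for every $n$. For the second we may take $n$ large, so that $\Sigma_n$ is invertible. For positive definite $\Gamma$ and $\Sigma$, the total variation distance between $N(0,\Gamma)$ and $N(0,\Sigma)$ is at most $\frac32|\Sigma^{-1/2}\Gamma\Sigma^{-1/2}-I|_F$ \cite[Theorem 1.1]{devroye}. With $\Gamma=K\Sigma_n$ this is $\lesssim n^{\beta-1}$, because $\Sigma\succeq(\lambda/L)I$. Combine this with Theorem \ref{thm:be}.\qed

\section{Proof of Theorem \ref{thm:kmt}}\label{se:proofkmt}

\subsection{Step I: the coupling}

We use the following theorem of G\"otze and Zaitsev \cite[Theorem 2]{gz}. Let $X$ be a centered vector in $\R^d$ with $\E|X|^p<\infty$, $p\ge2$, whose covariance is invertible with condition number $\chi$. For each $N$, one can construct i.i.d.\ copies $X_1,\dots,X_N$ of $X$ and i.i.d.\ $Z_1,\dots,Z_N\sim N(0,\Var X)$ on one space so that
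\[
\E\max_{j\le N}\Big|\sum_{i\le j}(X_i-Z_i)\Big|^p\le C_{p,d}\,\chi^{p/2}N\,\E|X|^p .
\]
Apply this to $X=\sqrt K\cN_1$, within the range of $S$, independently on each time block $[2^i,2^{i+1})$, $i\ge0$. By \eqref{eq:ros}, for all $t\ge1$,
\begin{equation}\label{eq:gz}
\E\max_{j\le t}\Big|\sum_{s\le j}(\cN_s-K^{-1/2}Z_s)\Big|\lesssim K^{-1/2}\sum_{i:\,2^i\le t}2^{i/p}\lesssim K^{-1/2}t^{1/p}.
\end{equation}
Now draw $\Xi_t$ from its conditional law given $\cN_t$, independently over $t$. This realizes the algorithm on the same space. In the same way, draw $(Z_t^k)_{k\in[K]}$ from the required product Gaussian law conditioned on $\sum_kw_kZ_t^k=K^{-1/2}Z_t$. Both sides of this equation have law $N(0,S/K)$, so the $Z_t^k$ have the stated joint law.

\subsection{Step II: summation by parts}

Let $x_t=Y_t-Y_t^G$, and define
\[
R_t=\eta_1^{-1}(I-\eta_1A)Y_0+\sum_{s=1}^t(\cN_s-K^{-1/2}Z_s+r_s),\qquad R_t^*=\max_{1\le s\le t}|R_s| .
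\]
By \eqref{eq:rem} and \eqref{eq:gz}, $\E R_t^*\lesssim t^{1-\beta}+K^{-1/2}t^{1/p}$. Put $y_t=x_t/\eta_t-R_t$, and let $\delta_t$ and $t_0$ be as in Appendix \ref{se:aux}. Then \eqref{eq:lin} gives
\begin{equation}\label{eq:y}
y_1=0,\qquad y_{t+1}=y_t-(A-\delta_{t+1}I)x_t,\qquad x_t=\eta_t(y_t+R_t).
\end{equation}
For $t\ge t_0$ we have $(\mu/2)I\preceq A-\delta_{t+1}I\preceq\sqrt L\,I\preceq\eta_t^{-1}I$, so
\[
|y_{t+1}|\le(1-\mu\eta_t/2)|y_t|+\sqrt L\,\eta_tR_t^*\le\max\big(|y_t|,\,2\sqrt L\,R_t^*/\mu\big).
\]
The first $t_0$ steps cost a constant factor. Thus $|y_{t+1}|\lesssim R_t^*$ and $|x_t|\lesssim\eta_tR_t^*$ for all $t\ge1$. Summing \eqref{eq:y} gives $A\sum_{s=1}^tx_s=-y_{t+1}+\sum_{s=1}^t\delta_{s+1}x_s$. Since $\delta_{s+1}\eta_s\le1/s$,
\[
\max_{t\le n}\Big|\sum_{s=1}^tx_s\Big|\lesssim R_n^*+\sum_{s=1}^n\frac{R_s^*}{s}.
\]
Taking expectations proves \eqref{eq:kmt}.\qed

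\section{Auxiliary propositions}\label{se:aux}

Both propositions hold under Assumptions \ref{ass:sync} and \ref{ass:sc}--\ref{ass:reg} with $p=2$, and neither uses the lower bound on $S$. Estimates of these kinds are known: see \cite{koloskova,guchen} for the first and \cite{pj,sheshukova} for the second. Recall that $\ts=0$.

\begin{proposition}\label{prop:mom}\leavevmode
\begin{itemize}
\item[(i)] For $t\ge1$, $\|\bT_{t-1}(I-J)\|_K\lesssim\eta_t$ and $\|\bT_{t-1}\|_K^2\lesssim\eta_t$.
\item[(ii)] Let $\bT_t'$ be the run in which $\Xi_1,\dots,\Xi_m$ are replaced by independent copies. Then, uniformly in $t\ge m\ge1$,
\[
\|\bT_t-\bT_t'\|_K\lesssim\exp\Big(-b_1\mu\sum_{s=m+1}^t\eta_s\Big).
\]
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:Q}
We have $\max_{t\le n}|Q_t|\lesssim1$ and $\sum_{t=1}^n|Q_t-A^{-1}|\lesssim n^\beta$.
\end{proposition}

\subsection{Proofs of the auxiliary results}

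Let $\delta_t=\eta_t^{-1}-\eta_{t-1}^{-1}$ for $t\ge2$. The step sizes satisfy
\[
\eta_s\le(1+t-s)\eta_t\quad(1\le s\le t),\qquad 0\le\delta_{t+1}\eta_t=\eta_t/\eta_{t+1}-1\le1/t=o(\eta_t).
\]
In particular $\delta_t\to0$. Fix a constant $t_0\ge2$ such that $\eta_t\sqrt L\le1$ and $\delta_t\le\mu/2$ for $t\ge t_0$.

We also use Chung's lemma \cite{chung} in the following form. If $x_t\ge0$, $x_0\lesssim1$ and $\alpha\in\{0,1\}$, then
\begin{equation}\label{eq:chung}
x_t\le(1-c\eta_t+C\eta_t^2)x_{t-1}+C\eta_t^{1+\alpha}\ \text{ for all }t\ge1
\quad\Longrightarrow\quad x_t\lesssim\eta_t^\alpha .
\end{equation}
Indeed, $\eta_{t-1}/\eta_t=1+o(\eta_t)$. So beyond a constant index, $z_t=x_t/\eta_t^\alpha$ satisfies $z_t\le(1-c\eta_t/2)z_{t-1}+C\eta_t\le\max(z_{t-1},2C/c)$. Up to that index, $z_t$ is bounded by a constant.

\begin{proof}[Proof of Proposition \ref{prop:mom}]
For deterministic $\bT,\bT'$, the assumptions give $\|\bG_t(0)\|_K\lesssim1$ and
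\begin{equation}\label{eq:mono}
\begin{aligned}
\E\langle\bT-\bT',\bG_t(\bT)-\bG_t(\bT')\rangle_K&\ge b_1\mu|\bT-\bT'|_K^2,\\
\E|\bG_t(\bT)-\bG_t(\bT')|_K^2&\le b_2^2L|\bT-\bT'|_K^2 .
\end{aligned}
\end{equation}
We apply these conditionally on the past. By \eqref{eq:norms}, multiplication by $C_t$ does not increase $|\cdot|_K$.

\emph{Boundedness.} Let $x_t=\|\bT_t\|_K^2$. Expand the square in \eqref{eq:sgd} and use \eqref{eq:mono} with $\bT'=0$:
\begin{align*}
x_t&\le x_{t-1}-2\eta_t\big(b_1\mu x_{t-1}-C\sqrt{x_{t-1}}\big)+C\eta_t^2(1+x_{t-1})\\
&\le(1-b_1\mu\eta_t+C\eta_t^2)x_{t-1}+C\eta_t .
\end{align*}
By \eqref{eq:chung}, $\|\bT_t\|_K\lesssim1$. Hence also $\|\bG_t(\bT_{t-1})\|_K\lesssim1$.

\emph{Disagreement.} Unrolling \eqref{eq:sgd} gives
\[
\bT_t=\bT_0C_1\cdots C_t-\sum_{s=1}^t\eta_s\bG_s(\bT_{s-1})C_s\cdots C_t .
\]
Since $\bC^r(I-J)=(\bC-J)^r$ for $r\ge1$, we have $|C_s\cdots C_t(I-J)|\le\rho^{\lfloor(t-s)/\tau\rfloor}$. Absorbing the initial term into the term $s=1$, we obtain for $t\ge1$
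\[
\|\bT_t(I-J)\|_K\lesssim\sum_{s=1}^t\eta_s\rho^{\lfloor(t-s)/\tau\rfloor}\le\eta_t\sum_{j\ge0}(1+j)\rho^{\lfloor j/\tau\rfloor}\lesssim\eta_t .
\]
As $\eta_t\le2\eta_{t+1}$ and $|\bT_0|_K\lesssim1$, this is the first bound in (i).

\emph{Client average.} We have $Y_t=Y_{t-1}-\eta_tK^{-1}\bG_t(\bT_{t-1})\bo$. The conditional mean of $K^{-1}\bG_t(\bT_{t-1})\bo$ is $\nabla F(Y_{t-1})+h_t$, where $\|h_t\|\le b_2\sqrt L\,\|\bT_{t-1}(I-J)\|_K\lesssim\eta_t$. Strong convexity and boundedness give
\[
\|Y_t\|^2\le(1-2\mu\eta_t)\|Y_{t-1}\|^2+2\eta_t\|Y_{t-1}\|\|h_t\|+C\eta_t^2\le(1-2\mu\eta_t)\|Y_{t-1}\|^2+C\eta_t^2 .
\]
By \eqref{eq:chung}, $\|Y_t\|^2\lesssim\eta_t$. Together with \eqref{eq:norms}, this completes (i).

\emph{Forgetting.} For $t>m$ both runs use the same $\bG_t$, so \eqref{eq:mono} gives
\[
\|\bT_t-\bT_t'\|_K^2\le(1-2b_1\mu\eta_t+b_2^2L\eta_t^2)\,\|\bT_{t-1}-\bT_{t-1}'\|_K^2 .
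\]
Now (ii) follows from $1+u\le e^u$, $\sum_t\eta_t^2<\infty$ and $\|\bT_m-\bT_m'\|_K\lesssim1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Q}]
By definition, $Q_n=\eta_nI$ and $Q_{t-1}/\eta_{t-1}=I+(I-\eta_tA)Q_t/\eta_t$ for $2\le t\le n$. Equivalently,
\begin{equation}\label{eq:Qrec}
\frac{Q_{t-1}-A^{-1}}{\eta_{t-1}}=(I-\eta_tA)\frac{Q_t-A^{-1}}{\eta_t}+\delta_tA^{-1}.
\end{equation}
Put $q_t=|Q_t-A^{-1}|$, so that $q_n\lesssim1$. For $t_0<t\le n$ we have $|I-\eta_tA|\le1-\mu\eta_t$, and thus
\begin{equation}\label{eq:q}
\frac{q_{t-1}}{\eta_{t-1}}\le\frac{q_t}{\eta_t}-\mu q_t+\frac{\delta_t}{\mu}.
\end{equation}
Substituting $\eta_t^{-1}=\eta_{t-1}^{-1}+\delta_t$ and using $\delta_t\le\mu/2$ gives
\[
q_{t-1}\le(1-\mu\eta_{t-1}/2)q_t+\eta_{t-1}/2\le\max(q_t,1/\mu).
\]
So $q_t\lesssim1$ for $t_0\le t\le n$. At most $t_0$ further steps of \eqref{eq:Qrec} give $q_t\lesssim1$ for all $t\in[n]$. Finally, summing \eqref{eq:q} over $t_0<t\le n$ telescopes to
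\[
\mu\sum_{t_0<t\le n}q_t\le\frac{q_n}{\eta_n}+\frac1{\mu\eta_n}\lesssim n^\beta .\qedhere
\]
\end{proof}

\end{document}
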